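# Path-following Control of a Quadrotor on Nonsmooth Paths: A Turn Is Passed at No Speed, One Speed, or Every Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a path must be for a quadrotor to follow it exactly, without stopping, when the speed may be chosen freely. Thrust and torque are bounded and the thrust stays away from zero, but the bounds are not prescribed. At a point where the ground track turns, the set of possible speeds is empty, a single number, or $(0,\infty)$. The last case occurs exactly when the path has a bounded fourth derivative near the point. A generic $C^3$ path cannot be followed at all, whereas some nowhere-$C^2$ closed paths can be followed with exactly one speed profile. For piecewise smooth paths, we give a necessary and sufficient algebraic test at each junction, which yields the speed at a turning knot of a cubic spline in closed form. If a closed path is piecewise smooth or has no arc in a vertical plane, these pointwise obstructions are the only ones. In their absence, an explicit static feedback, possibly discontinuous, makes a periodic motion along the path invariant and locally exponentially stable.

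## I. Introduction

Path following is attractive because it separates where a vehicle goes from how fast it goes there. For a quadrotor, Al Lawati and Akhtar [1] obtain this separation by quasi-static transverse feedback linearization. Their path is the intersection of two smooth surfaces, and their controller treats the surfaces unequally. The thrust is found from two derivatives of one of them, while the torque needs four derivatives of both. This asymmetry suggests that a path could be rough in the direction of the thrust and still be followed. Since that direction depends on the speed, it also suggests that roughness ties the speed to the geometry. This paper makes both suggestions precise.

Path-invariant quadrotor controllers assume a smooth path. This is true of the dynamic-feedback designs [2], [3], of the quasi-static design [1], and of recent extensions [4], [5]. In motion planning, differential flatness recovers the inputs from four time-derivatives of the position [6], which gives a sufficient condition for feasibility. The condition is not necessary, since time-optimal maneuvers can have discontinuous thrust [7].

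The closest work concerns the time parameterization of a given path. In [8], the speed along a $C^2$ path is optimized for a point mass and then smoothed. In [9], the full rigid-body model is written in terms of the squared speed, a variable taken from [10], and is optimized numerically along a path assumed to be sufficiently smooth. We use the same variable. These works do not determine whether a nonsmooth path has any feasible parameterization, and we know of no earlier result that does.

All our results concern bounded inputs with thrust bounded away from zero. We prove that: (i) two different speeds at a turning point force a bounded fourth derivative (Theorem 4); (ii) a generic $C^3$ path admits no motion (Theorem 5); (iii) a junction of two smooth arcs can be passed exactly at the speeds that solve an explicit algebraic system (Theorem 6); and (iv) a closed path that is piecewise smooth, or has no arc in a vertical plane, can be followed with local exponential stability if and only if each of its points can be passed (Theorem 10).

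## II. Notation and Math Preliminaries

### A. Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. We write $S(a)y=a\times y$ and $\det(a,y,z)=\langle a,y\times z\rangle$. Dots denote time-derivatives and primes denote derivatives with respect to a curve parameter. A function is $C^{k,1}$ if it has $k$ derivatives and the last is Lipschitz. Thus $C^{3,1}$ means that the fourth derivative is bounded. Subscripts $\pm$ denote one-sided limits. Identities and bounds involving measurable functions hold almost everywhere. An arc always has positive length.

### B. Math Preliminaries

We use the following form of the tubular neighborhood theorem, which expresses that a $C^{1,1}$ curve has positive reach.

**Theorem 1** ([11, Sec. 4]). *Let $c:\mathbb R/T\mathbb Z\to\mathbb R^3$ be a $C^{1,1}$ embedding. There is $\varepsilon>0$ such that every $p$ within distance $\varepsilon$ of the curve has a unique closest point $c(\theta(p))$. The map $\theta$ is Lipschitz, and $\theta(p)$ is the only $\theta$ with $\|p-c(\theta)\|<\varepsilon$ and $\langle p-c(\theta),c'(\theta)\rangle=0$.*

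## III. Modeling

We use the rigid-body model of [1], with $e_3$ pointing down:

$$
\dot p=v,\qquad \dot v=G-fb,\qquad \dot R=RS(\Omega),\qquad J\dot\Omega=\tau-\Omega\times J\Omega. \tag{1}
$$

Here $G=ge_3$ is gravity, $R\in\mathsf{SO}(3)$ is the attitude, and $b=Re_3$ is the thrust axis. The inputs are the thrust per unit mass $f=u_t/m>0$ and the torque $\tau$. The state is $x=(p,v,R,\Omega)$.

**Definition 1.** A solution of (1) with measurable inputs is *admissible* if $f$, $1/f$, $\tau$ and $\Omega$ are bounded.

Along an admissible solution, $p$ and $b$ are $C^{1,1}$ functions of time. Reversing time and the signs of $v$ and $\Omega$ gives another admissible solution.

## IV. Problem formulation

Let $\mathcal C$ be a closed embedded $C^1$ curve with arc-length parameterization $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^3$. Corners are excluded because $v$ is continuous, so a corner forces a stop. Wherever the derivatives exist, define

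$$
\rho=\gamma',\qquad P=I-\rho\rho^\top,\qquad K=\gamma'',\qquad L=P\gamma''',\qquad D=\det(\rho,K,e_3).
$$

**Definition 2.** A *flight* is an admissible solution with $p(t)\in\mathcal C$ and $v(t)\ne0$ for all $t$ in its interval of definition. The *speed set* $\mathcal V(s_0)$ consists of the values of $\|v\|$ with which flights pass $\gamma(s_0)$ at an interior time.

**Definition 3.** A point $s_0$ is *regular* if $\gamma$ is $C^{3,1}$ near $s_0$, and *rough* otherwise. It is *turning* if $\gamma$ is $C^{1,1}$ near $s_0$ and $\operatorname{ess\,lim\,sup}_{s\to s_0}|D(s)|>0$.

On a $C^2$ path, a point is turning when the tangent is not vertical and the ground track has nonzero curvature. Our global results need one of two hypotheses.

**Assumption 1.** At least one of the following holds:

- **P1** No arc of $\mathcal C$ lies in a vertical plane.
- **P2** $\mathcal C$ is a union of finitely many closed arcs, on each of which $\gamma$ is $C^{3,1}$.

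**Problem 1.** Determine the sets $\mathcal V(s)$, and decide whether there is a static state feedback with the following properties:

- **G1** The closed loop has a periodic flight that goes once around $\mathcal C$ per period. Its orbit is denoted by $\mathcal X^*$.
- **G2** Solutions starting near $\mathcal X^*$ are admissible and converge to it exponentially.

**Remark 1.** The orbit $\mathcal X^*$ plays the role of the zero-dynamics manifold in [1]. There, the desired speed is part of the specification. Here it has to be an unknown.

## V. Solution using speed profiles

### A. Flights as speed profiles

By reversibility, we may take $p=\gamma(s)$ with $\dot s>0$. The *profile* of a flight is its squared speed $w=\dot s^2$, regarded as a function of $s$.

**Lemma 2.** *A positive function $w$ on a compact arc is the profile of a flight if and only if, on that arc, $\gamma$ is $C^{1,1}$, $w$ is Lipschitz, and*

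$$
F:=G-\tfrac12w'\rho-wK=fb \tag{2}
$$

*for a $C^{1,1}$ unit vector field $b$ and a function $f>0$ with $f$ and $1/f$ bounded. If these conditions hold on $\mathbb R/\ell\mathbb Z$, the flight can be chosen periodic, with one lap per period.*

*Proof.* Along a flight, $\dot s=\|v\|$ is positive and Lipschitz, so $s(t)$ and its inverse are $C^{1,1}$. Hence $\gamma$ and $b$ are $C^{1,1}$ in $s$, the profile is Lipschitz, and (2) is the second equation of (1).

Conversely, solve $\dot s=\sqrt{w(s)}$, so that $b$ is $C^{1,1}$ in time. Solve $\dot R=S(b\times\dot b)R$ with $R(0)e_3=b(0)$. Since $(b\times\dot b)\times b=\dot b$, we have $Re_3=b$. Also $R$ is $C^{1,1}$, so $\Omega$ and $\tau$ are bounded. If $b$ has period $T$, then $R(t+T)=R(t)e^{\psi S(e_3)}$ for a constant $\psi$. The attitude $R(t)e^{-\psi tS(e_3)/T}$ is periodic and has the same thrust axis. ∎

The normal and tangential parts of (2) are

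$$
w\rho'=PG-fPb,\qquad w'=2\langle G-fb,\rho\rangle. \tag{3}
$$

**Lemma 3.** *Consider a flight along a compact arc $I$.*

*(a) An interior point is turning if and only if $\det(\rho,b,e_3)\ne0$ there. Thus these points form an open set, on which $Pb\ne0$.*

*(b) If no interior point is turning, some subarc lies in a vertical plane.*

*(c) Suppose $Pb\neq0$ on $I$. If $\gamma\in C^{2,1}(I)$, then $w\in C^{1,1}(I)$. If $\gamma\in C^{3,1}(I)$, then $f\in C^{1,1}(I)$ and $w\in C^{2,1}(I)$.*

*Proof.* By (3), $wD=-f\det(\rho,b,e_3)$. The determinant is continuous, and $f/w$ is bounded above and away from zero. This proves (a).

In case (b), $D=0$. Either $\rho$ is vertical throughout, or its horizontal part is nonzero on a subarc. On that subarc, $D=0$ says that the horizontal part has constant direction.

For (c), use $f=\langle PG-wK,Pb\rangle/\|Pb\|^2$. If $K$ is Lipschitz, so is $f$, and (3) gives $w\in C^{1,1}$. If moreover $K\in C^{1,1}$, then $f\in C^{1,1}$, and (3) gives $w\in C^{2,1}$. ∎

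### B. No speed, one speed, or every speed

In [1], a smooth surface containing the path determines the thrust algebraically. On a rough path there may be no such surface. The next proof uses a second flight in its place.

**Theorem 4.** *Let $s_0$ be a turning point. If $s_0$ is regular, then $\mathcal V(s_0)=(0,\infty)$. If $s_0$ is rough, then $\mathcal V(s_0)$ has at most one element.*

*Proof.* Let $s_0$ be regular and $w>0$ constant. Near $s_0$, the field $F=G-wK$ is $C^{1,1}$. It is nonzero because $\det(\rho,F,e_3)=-wD\ne0$. Lemma 2 applies with $b=F/\|F\|$.

Now let $(w_i,f_i,b_i)$, $i=1,2$, be flights through $s_0$ with $w_1(s_0)\ne w_2(s_0)$. We show that $s_0$ is regular. Eliminating $\rho'$ from (3) gives

$$
w_2f_1Pb_1-w_1f_2Pb_2=(w_2-w_1)PG.
$$

Applying $\det(\rho,\cdot,b_2)$ gives

$$
w_2f_1\det(\rho,b_1,b_2)=g(w_2-w_1)\det(\rho,e_3,b_2).
$$

The right side is continuous, and it is nonzero at $s_0$ by Lemma 3(a). Since $f_1$ is bounded, the continuous function $\det(\rho,b_1,b_2)$ is nonzero at $s_0$. Therefore, near $s_0$,

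$$
f_1=g\,\frac{w_2-w_1}{w_2}\,\frac{\det(\rho,e_3,b_2)}{\det(\rho,b_1,b_2)}, \tag{4}
$$

and the same holds with the indices exchanged.

The fields $b_i$ are $C^{1,1}$, and $\rho,w_1,w_2$ are Lipschitz. By (4), both $f_i$ are Lipschitz. By (3), $\rho,w_1,w_2$ are then $C^{1,1}$. By (4) again, both $f_i$ are $C^{1,1}$. By (3) again, $\rho$ is $C^{2,1}$. Hence $\gamma$ is $C^{3,1}$ near $s_0$. ∎

In particular, an everywhere turning path that can be flown at two constant speeds is $C^{3,1}$, and can be flown at every constant speed. For such paths, four derivatives are necessary for free speed assignment, whatever the controller.

**Remark 2.** The turning hypothesis cannot be dropped. For any $\zeta\in C^{1,1}$ and all small $a>0$, the motion $p=(at,0,\zeta(at))$ with $R=I$ and $f=g-a^2\zeta''$ is admissible.

**Remark 3.** Suppose an arc lies on a smooth surface $h_2=0$, where $h_2$ has Hessian $H$. Then (2) gives the thrust formula of [1],

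$$
f\langle\nabla h_2,b\rangle=\langle\nabla h_2,G\rangle+w\rho^\top H\rho .
$$

Where $\langle\nabla h_2,b\rangle\ne0$, this formula can replace (4), so a single flight forces $\gamma\in C^{3,1}$. For a nonvertical plane the right side is a nonzero constant, and the condition is automatic. Hence $\mathcal V(s_0)=\emptyset$ at every rough interior point of an arc in a nonvertical plane.

Three derivatives are typically not enough for even one speed.

**Theorem 5.** *For a residual set of $C^3$ embeddings $c:\mathbb S^1\to\mathbb R^3$, every admissible solution whose position stays on the curve has $v\equiv0$.*

*Proof.* For a compact interval $I$ with distinct rational endpoints and $n\in\mathbb N$, let $A_{I,n}$ consist of the maps $c\in C^3(\mathbb S^1,\mathbb R^3)$ with the following property: there is a unit field $\nu$ on $I$ such that $\nu$ and $\langle c'',\nu\rangle$ have $C^{1,1}(I)$ norm at most $n$.

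Suppose an embedding $c$ carries a flight. If an arc lies in a plane, take $\nu$ normal to that plane. Otherwise the flight has a turning point, by Lemma 3(b). Near it, $\nu=\rho\times b/\|\rho\times b\|$ is $C^{1,1}$, and so is $w$, by Lemma 3(c). By (2),

$$
\langle c'',\nu\rangle=\|c'\|^2\langle G,\nu\rangle/w,
$$

which is $C^{1,1}$. In both cases $c$ belongs to some $A_{I,n}$.

Each $A_{I,n}$ is closed, by the Arzelà–Ascoli theorem. To see that its interior is empty, let $c$ be smooth and set

$$
c_k(\xi)=c(\xi)+k^{-7/2}Y(k\xi),\qquad Y(\xi)=(\cos\xi,\sin\xi,\cos2\xi).
$$

Then $c_k\to c$ in $C^3$. Uniformly over unit fields $\nu$ of $C^{1,1}$ norm at most $n$,

$$
\langle c_k'',\nu\rangle''=k^{1/2}\langle Y^{(4)}(k\xi),\nu(\xi)\rangle+O(1).
$$

The values of $Y^{(4)}$ span $\mathbb R^3$, and $\nu$ varies by $O(1/k)$ over an interval of length $2\pi/k$. The essential supremum of the absolute value therefore tends to infinity uniformly in $\nu$, so $c_k\notin A_{I,n}$ for large $k$. Since smooth maps are dense, $A_{I,n}$ is nowhere dense. The embeddings form an open set, and the claim follows. ∎

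### C. Junctions

Let two $C^{3,1}$ arcs meet at $s_0$. Since $\gamma'''=L-\|K\|^2\rho$, the point is rough exactly when $(K_+,L_+)\ne(K_-,L_-)$. We then call it a *junction*. For $V>0$, define at $s_0$

$$
N_\pm=PG-V^2K_\pm,\qquad M_\pm=3\langle G,\rho\rangle K_\pm+V^2L_\pm .
$$

The following test does not require the junction to be turning.

**Theorem 6.** *At a junction, $V\in\mathcal V(s_0)$ if and only if there are $r>0$ and $q\in\mathbb R$ such that*

$$
N_+=rN_-,\qquad M_+=rM_-+qN_-. \tag{5}
$$

*Proof.* Put $s_0=0$. First consider a continuous $w$ that is $C^{2,1}$ on each side, with $w(0)=V^2$ and $F_\pm\ne0$. Let $\mu_\pm=\langle G,\rho\rangle-w'_\pm/2$. Differentiating (2) gives $F'=-\frac12w''\rho-\frac32w'K-w\gamma'''$, so

$$
F_\pm=\mu_\pm\rho+N_\pm,\qquad PF'_\pm=3\mu_\pm K_\pm-M_\pm .
$$

The field $F/\|F\|$ is $C^{1,1}$ across $0$ exactly when its value and first derivative match. This means that

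$$
F_+=rF_-,\qquad F'_+=rF'_-+\tilde qF_- \tag{6}
$$

for some $r>0$ and $\tilde q\in\mathbb R$. The first equation says that $\mu_+=r\mu_-$ and $N_+=rN_-$. It implies $V^2(K_+-K_-)=(1-r)N_-$. The normal part of the second equation then becomes

$$
M_+-rM_-=\left(\frac{3r(1-r)\mu_-}{V^2}-\tilde q\right)N_-. \tag{7}
$$

*Sufficiency.* Assume (5). Choose $w'_\pm$ so that $\mu_-\ne0$ and $\mu_+=r\mu_-$. Choose $\tilde q$ to satisfy (7). Set $w''_-=0$, and choose $w''_+$ to satisfy the tangential part of the second equation of (6). The piecewise quadratic $w$ with these values is a profile near $0$, by Lemma 2.

*Necessity when $Pb(0)\ne0$.* By Lemma 3(c), the profile is $C^{2,1}$ on each side. Hence (6) and (7) hold, and they give (5).

*Necessity when $Pb(0)=0$.* Now $b(0)=\epsilon\rho(0)$ with $\epsilon=\pm1$, and we do not know that $f$ has one-sided limits. Let $N(s)=PG-wK=fPb$. Since $f$ is bounded, $N_\pm=0$. Thus $K_+=K_-=:K_0$, and $\rho$ is $C^{1,1}$ across $0$. Consequently $Pb=sd+O(s^2)$ for one vector $d\perp\rho(0)$.

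On each side $N$ is Lipschitz. Using $(PG)'=-\langle G,K\rangle\rho-\langle G,\rho\rangle K$ and (3), we find

$$
P(0)N'(s)=2\epsilon f(s)K_0-M_\pm+O(s).
$$

Integrate from $0$ and divide by $s$. With $\bar f(s)=s^{-1}\int_0^sf$, this gives $fd=2\epsilon\bar fK_0-M_\pm+O(s)$. Since $f=\bar f+s\bar f'$,

$$
M_\pm=\bar f(s)\,(2\epsilon K_0-d)-s\bar f'(s)\,d+O(s).
$$

Average this identity over $\delta\le\pm s\le\delta_0$ with respect to $ds/|s|$. As $\delta\to0$, the total mass diverges. The integrals of the last two terms stay bounded, because $\bar f$ is bounded. Along a subsequence, the averages of $\bar f$ converge to numbers $a_\pm>0$. Hence $M_\pm=a_\pm(2\epsilon K_0-d)$, and (5) holds with $r=a_+/a_-$. ∎

**Corollary 7.** *Let $c$ be a $C^2$, piecewise $C^{3,1}$ parameterization of $\mathcal C$ with $c'\neq0$, such as a cubic spline. At a turning junction, put $\Delta=c'''_+-c'''_-$. The junction can be passed if and only if the two determinants below are nonzero and have the same sign. The speed is then given by*

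$$
V^2=g\,\|c'\|^2\,\frac{\det(c',\Delta,e_3)}{\det(c',\Delta,c'')}. \tag{8}
$$

*Proof.* The vectors $K$ and $Pe_3$ are independent. Hence $N_+=N_-\ne0$, which forces $r=1$. Thus (5) reduces to $\det(\rho,L_+-L_-,G-V^2K)=0$. Substitute $Pc''=\|c'\|^2K$ and $P\Delta=\|c'\|^3(L_+-L_-)$. The two determinants cannot both vanish, because $P\Delta\ne0$. ∎

**Remark 4.** A jump in curvature can also be passable. Let two circular arcs meet with $\rho=e_1$, $K_-=e_2/a$ and $K_+=(2e_2-e_3)/a$, where $a>0$. Then $M_\pm=0$, and (5) holds exactly for $V=\sqrt{ga}$ and $r=2$. The thrust doubles at the junction. In contrast, if $K_-=0$, then (5) gives $V^2K_+=(1-r)PG$. A straight segment followed by a circular arc in a nonvertical plane therefore cannot be flown without stopping.

### D. Periodic flights

It remains to join local flights into a lap.

**Lemma 8.** *Under P1, a periodic flight with one lap per period exists if $\mathcal V(s)\ne\emptyset$ for all $s$. Under P2, it exists if (5) is solvable at every junction, and its junction speeds can be chosen arbitrarily among the solutions.*

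*Proof.* Assume P1. Every point lies inside a flight, so Lemma 3 shows that turning points are open and dense. By compactness, we can partition $\mathcal C$ at finitely many turning points so that each closed piece has a profile defined on a neighborhood of it.

Let $w_1,w_2$ be the two profiles on a small interval of turning points around a partition point. If they coincide, they already fit together. Otherwise they differ at some point, which is regular by Theorem 4. Near that point both are $C^{2,1}$, by Lemma 3(c). Pass from one to the other there by $w=(1-\chi)w_1+\chi w_2$, with a smooth cutoff $0\le\chi\le1$. On the transition interval, $F$ is $C^{1,1}$ and $\det(\rho,F,e_3)=-wD\ne0$. Lemma 2 applies to the resulting global profile.

Assume P2. If there is no junction, a small constant $w$ gives $F\ne0$. Otherwise, fix $w,w'_\pm,w''_\pm$ at each junction as in the sufficiency part of Theorem 6. On the arc $[s_0,s_1]$ between consecutive junctions, it suffices to find a smooth $w>0$ with these end values and with $F\ne0$.

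Let $Z=\{s\in(s_0,s_1):PG=0,\ K=0\}$. This set does not accumulate at $s_0$. If it did, then $PG=K_+=0$ at $s_0$, and (5) would give $K_-=0$ and $L_+=rL_-$. As $s_0$ is a junction, $L_+\neq0$, so $K\neq0$ just after $s_0$, a contradiction. The same argument applies at $s_1$, so $Z$ is compact.

Choose a smooth $w_0>0$ that has the required end values and is constant near $Z$. Consider

$$
w=w_0+(s-s_0)^3(s_1-s)^3(\alpha+\beta s).
$$

For small $(\alpha,\beta)$, we have $w>0$, and $F\ne0$ on $Z\cup\{s_0,s_1\}$. A zero of $F$ at any other $s$ requires

$$
K\ne0,\qquad w=\langle G,K\rangle/\|K\|^2,\qquad w'=2\langle G,\rho\rangle .
$$

These equations determine $(\alpha,\beta)$ as a $C^1$ function of $s$ on the open set $\{K\ne0\}\cap(s_0,s_1)$. The image of that function has measure zero in the plane. Any small $(\alpha,\beta)$ outside it gives the required profile. ∎

## VI. Stability analysis

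The controller of [1] differentiates the thrust twice, which is not possible when the thrust is only measurable. We instead correct the nominal thrust by a multiplicative factor. We combine this with two standard devices: replacing time by a projection onto the motion [12], and nested high-gain feedback [13].

Let $x^*$ be a periodic flight with one lap per period. Write $\omega=R\Omega$, and let $\theta=\theta(p)$ be given by Theorem 1 for the curve $p^*$. All starred quantities are evaluated at $\theta$. For $f^*$, $\dot v^*$ and $\dot\omega^*$ we use Borel representatives that obey their essential bounds everywhere. Near $\mathcal X^*$, define the small vector $\eta$ by $RR^{*\top}=e^{S(\eta)}$, and set

$$
\begin{aligned}
z_1&=p-p^*, & z_2&=v-v^*+k_1z_1,\\
z_3&=\eta-k_2\,b^*\times z_2, & z_4&=\omega-\omega^*+k_3z_3 .
\end{aligned}
$$

The feedback is

$$
u_t=mf^*\bigl(1+k_2\langle b^*,z_2\rangle\bigr),\qquad
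\tau=\Omega\times J\Omega+JR^\top(\dot\omega^*-k_4z_4). \tag{9}
$$

**Lemma 9.** *For every $\lambda>0$ there are gains $k_1,\dots,k_4$ with the following property. From every state sufficiently near $\mathcal X^*$, the closed loop (1), (9) has a unique absolutely continuous solution on $[0,\infty)$. This solution is admissible and, for a constant $C$ independent of the initial state,*

$$
\operatorname{dist}(x(t),\mathcal X^*)\le Ce^{-\lambda t}\operatorname{dist}(x(0),\mathcal X^*).
$$

*Proof.* Along any solution near $\mathcal X^*$, both $\theta$ and $v^*(\theta)$ are Lipschitz in time. Differentiating $\langle z_1,v^*\rangle=0$ gives

$$
|\dot\theta-1|\le C_0\bigl(\|z_1\|+\|v-v^*\|\bigr), \tag{10}
$$

with $C_0$ independent of the gains. Thus $t\mapsto\theta$ is locally bi-Lipschitz, and the chain rule applies to the starred quantities. It follows that

$$
\dot\theta=\sigma(x,\theta):=\frac{\langle v,v^*\rangle}{\|v^*\|^2-\langle p-p^*,\dot v^*\rangle}.
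$$

Divide the closed-loop equations by $\sigma$ and regard $\theta$ as the independent variable. The resulting equation is bounded, measurable in $\theta$, and uniformly Lipschitz in $x$ near $x^*(\theta)$. By Carathéodory's theorem, it has unique local solutions. It preserves $\langle p-p^*,v^*\rangle=0$, so $\theta=\theta(p)$ along these solutions. Setting $dt=d\theta/\sigma$ proves local existence and uniqueness for the closed loop.

Since $b=b^*+\eta\times b^*+O(\|\eta\|^2)$ and $(b^*\times z_2)\times b^*=z_2-\langle b^*,z_2\rangle b^*$, the thrust law gives

$$
fb-f^*b^*=f^*(k_2z_2+z_3\times b^*)+O(\|z\|^2).
$$

Also $\dot\eta=\omega-\omega^*+O(\|\eta\|+|\dot\theta-1|)$ and $\dot\omega=\dot\omega^*-k_4z_4$. Together with (10), these identities yield

$$
\begin{aligned}
\dot z_1&=-k_1z_1+z_2-(\dot\theta-1)v^*, & \dot z_2&=-k_2f^*z_2+E_2,\\
\dot z_3&=-k_3z_3+E_3, & \dot z_4&=-k_4z_4+E_4 .
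\end{aligned}
$$

Here $\|E_i\|\le C_i\|z\|+O(\|z\|^2)$, and $C_i$ depends only on the flight and on $k_1,\dots,k_{i-1}$.

Put $C_1=1$, $\kappa_2=k_2\operatorname{ess\,inf}f^*$, and $\kappa_i=k_i$ for $i\ne2$. Because $z_1\perp v^*$, for each $i$ we have

$$
\langle z_i,\dot z_i\rangle\le-(\kappa_i-C_i^2)\|z_i\|^2+\tfrac14\|z\|^2+O(\|z\|^3).
$$

Choose the gains in order so that $\kappa_i\ge C_i^2+\lambda+2$. Summing gives $\frac{d}{dt}\|z\|^2\le-2\lambda\|z\|^2$ for small $z$. Solutions therefore stay near $\mathcal X^*$ and exist for all positive time, with bounded inputs and $f\ge f^*/2$.

Finally, $z$ is Lipschitz in $x$, vanishes on $\mathcal X^*$, and bounds $\|x-x^*(\theta)\|$ up to a constant. Hence $\|z\|$ is comparable to the distance from $\mathcal X^*$. ∎

We can now decide when G1 and G2 are achievable. The result also shows that asking only for asymptotic convergence to the path does not remove the obstructions.

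**Theorem 10.** *Let $\mathcal C$ be a closed embedded $C^1$ curve satisfying Assumption 1. The following are equivalent.*

*(i) Some admissible solution on $[0,\infty)$ satisfies $\operatorname{dist}(p(t),\mathcal C)\to0$ and $\liminf_{t\to\infty}\|v(t)\|>0$.*

*(ii) $\mathcal V(s)\ne\emptyset$ for every $s$.*

*(iii) A feedback of the form (9) achieves G1 and G2.*

*Under P2, they hold if and only if (5) is solvable for some $V>0$ at every junction. Moreover, let $s_0$ be a rough turning point and take any solution as in (i). If $t_n\to\infty$ and $p(t_n)\to\gamma(s_0)$, then $\|v(t_n)\|$ converges to the unique element of $\mathcal V(s_0)$.*

*Proof.* Assume (i). Since $p$ and $\ddot p$ are bounded, so is $v$. For any $t_n\to\infty$, the shifts $x(\cdot+t_n)$ are therefore uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly on $\mathbb R$, and their inputs converge weak-$*$ with the same upper and lower bounds. Because (1) is affine in the inputs, the limit is an admissible solution. It stays on $\mathcal C$ with speed bounded away from zero, so it passes every point. This proves (ii).

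If $p(t_n)\to\gamma(s_0)$, the same argument puts every limit point of $\|v(t_n)\|$ in $\mathcal V(s_0)$. Theorem 4 then gives the last claim.

Theorem 6 and Lemmas 8 and 9 show that (ii) implies (iii). Under P2, this argument uses (ii) only through the solvability of (5), which proves the junction criterion. Finally, the periodic flight in (iii) satisfies (i). ∎

## VII. Examples

The following examples are exact. They show that forced speeds occur on closed paths, either at every point or only at the knots.

### A. Example 1: a roughened horizontal circle

Take a uniform periodic flight $p_0(t)$ of period $T$ around a horizontal circle, with constant thrust $f_0$ and thrust axis $b(t)$. Let $\varphi$ be bounded and measurable, with period $T/2$ and mean zero. Choose it so that on no interval does it agree almost everywhere with a continuous function.

The vertical part of $b$ is constant, and its horizontal part changes sign after time $T/2$. Hence $\int_0^T\varphi b\,dt=0$, and there is a $T$-periodic $y$ with $\ddot y=-f_0\varphi b$. The motion $p=p_0+\varepsilon y$ solves (1) with the original attitude and torque, and with thrust $f=f_0(1+\varepsilon\varphi)$.

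For small $\varepsilon\ne0$, this is a flight along a closed embedded $C^{1,1}$ curve. Every point is turning, by Lemma 3(a). No arc is $C^2$, since (3) would then make $f$ continuous on that arc. By Theorem 4, the curve has exactly one speed profile. By Lemma 9, the corresponding flight can be locally exponentially stabilized.

### B. Example 2: a twisted cubic spline

Consider the closed uniform cubic B-spline with the six control points

$$
Q_j=\bigl(a_j\cos(j\pi/3),\ a_j\sin(j\pi/3),\ (-1)^j\bigr)\ \mathrm m,
$$

where $a_j=4$ for even $j$ and $a_j=3$ for odd $j$. The control polygon projects to a strictly convex hexagon, so the spline is embedded.

At knot $j$, the vector $c'$ equals $(Q_{j+1}-Q_{j-1})/2$, while $c''$ and $\Delta$ are the second and fourth central differences of the control points. Put $A=a_j$, $B=a_{j+1}$ and $h=(-1)^j$. In radial, tangential and vertical components,

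$$
c'=(0,\tfrac{\sqrt3}{2}B,0),\qquad c''=(B-2A,0,-4h),\qquad \Delta=(5A-4B,0,16h).
$$

Each knot is a turning junction, and (8) gives $V^2=gB^2(5A-4B)/(16hA)$. Table I lists the results, together with those for equal radii.

**Table I.** Speeds at the knots, with $g=9.81\ \mathrm{m/s^2}$.

| Radii (even, odd) | Even knots | Odd knots | G1 and G2 |
|---|---|---|---|
| $(4,3)$ | $\sqrt{9g/8}\approx3.32$ m/s | $\sqrt{g/3}\approx1.81$ m/s | achievable |
| $(4,4)$ | $\sqrt g\approx3.13$ m/s | none | not achievable |

The first spline can be followed exactly, but only by alternating between the two listed speeds at its knots. No admissible motion converges to the second with speed bounded away from zero. The signs in Corollary 7 are strict, so both outcomes persist under small changes of the control points, with slightly changed speeds.

## VIII. Conclusions

Where a path turns, a quadrotor with bounded inputs and thrust bounded away from zero has a choice of speed exactly when the path is $C^{3,1}$. Below that regularity, the geometry either forbids motion or dictates the speed (Theorem 4). At a junction of smooth arcs, the possible speeds are the solutions of (5). For closed paths satisfying Assumption 1, passability at each point is equivalent to the existence of a periodic flight that a static feedback makes locally exponentially stable (Theorem 10). Prescribed actuator limits are not treated here; they can only shrink the speed sets.
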